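# Sharp Convergence Guarantees for Neural Assortment Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Assortment optimization asks for the offer set that earns the largest expected revenue under a discrete choice model. Neural Assortment Optimization (`NAO`), due to Yang et al., needs only a revenue oracle: it moves $M$ noisy particles over the Lovász extension and couples them through an entropic risk. To certify accuracy $\epsilon$ with $n$ products, its existing mean-field guarantee needs both a running time and a population exponential in $n/\epsilon$. We analyze the finite population directly and prove a guarantee that holds for every $M$, from every initial state, with no particle approximation error. The rate is governed by an explicit barrier, which shrinks as the pooling sharpens and which we show is exact in the worst case. With suitable pooling, two particles reach accuracy $\epsilon$ in time $\widetilde O(n^2(12/\epsilon)^{n-1})$. For fixed $n$ and $M$ and a worst-case initial state, no choice of hyperparameters improves the exponent $n-1$. We also show that the best-so-far assortment has no regularization bias, and that the discrete-time iteration reaches accuracy $\epsilon$ in a number of steps polynomial in $1/\epsilon$ for fixed $n$.

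## 1 Introduction

A seller who decides which products to display faces a combinatorial problem whose difficulty depends on how customers substitute among products. Efficient algorithms exist for several choice models, but each is tied to the structure of its model. Methods that only evaluate the revenue of candidate assortments are therefore of broad interest.

Yang et al. [22] propose such a method, `NAO`. It extends the revenue function to the unit cube, runs noisy subgradient descent on a soft minimum over $M$ particles, and rounds the particles to assortments. Their main theorem bounds the optimality gap of the continuous-time dynamics by an optimization error, a particle approximation error, and a regularization bias. The convergence rate is exponentially small in the inverse noise level $1/\tau$, and the number of particles must exceed the inverse of this rate. Accuracy $\epsilon$ then costs time and particles exponential in $n/\epsilon$. They attribute the exponential dependence on $1/\tau$ to non-convexity.

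This paper shows that the same dynamics admits a much stronger guarantee, with no further assumption on the choice model. We remove the particle approximation error and the condition on $M$, and we determine the exact worst-case exponent of the rate. This exponent is at most $(2\log 2)/\beta$ when $M\ge2$, where $\beta$ is the pooling parameter of `NAO`. Choosing $\beta\ge1/\tau$ thus makes the rate polynomial in $\tau$.

The reason is that the population need not move all its particles across a barrier. In every configuration, a positive fraction of the particles contribute little to the pooled loss. Any one of them can travel through the whole cube at small cost, and it lowers the pooled loss when it reaches an optimal assortment. We turn this observation into a functional inequality for the finite system.

Three further results complete the analysis. Lower bounds show that both the barrier and the resulting power of $1/\epsilon$ are sharp. The best-so-far assortment is exactly optimal with probability tending to one exponentially fast, at any fixed regularization. Finally, the main guarantee transfers to the projected iteration, despite its discontinuous drift.

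Our bounds remain exponential in $n$ and do not beat enumeration in the worst case. No oracle method can do so by more than a constant factor, since a general revenue function may hide a single profitable assortment among $2^n$ candidates.

### Literature Review

**Assortment optimization under general choice models.** Revenue-ordered assortments [3] and local search [13] apply across models, with guarantees under additional assumptions on choice behavior. The closest work is [22]. The algorithm, the pooling parameter, and the reduction from revenue to surrogate loss all come from that paper. Our contribution is the analysis.

**Mean-field Langevin dynamics.** Exponential convergence under a uniform log-Sobolev inequality was proved in [8, 20] and extended to finite populations in [5], on which [22] builds. Later work removed the log-Sobolev constant from the $O(1/M)$ error [18, 19] and obtained log-Sobolev inequalities uniform in $M$ [7, 21]. The rate in [19] is set by the worst log-Sobolev constant of one particle conditioned on the others. Even setting aside its smoothness assumptions, the usual bounded-perturbation estimate of this constant for `NAO` loses a factor of at least $e^{1/\tau}$ in the worst case, for every $\beta$. We retain the strategy of [5, 19], which bounds the free energy by its dissipation plus a defect, but we use only the particles that are cheap to move.

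**Barrier reduction.** Replica exchange pairs an exploring process with an exploiting one [11]. For its infinite-swapping limit on Morse landscapes, Menz et al. [17] show that the lower temperature enters only polynomially, and they give a nearly matching lower bound. Choi and Wang [9] obtain polynomial rates by flattening a Morse landscape above a threshold placed between its two lowest local minimum values. Agazzi et al. [1] couple particles through a softmin-weighted average of their losses, which differs from the entropic risk, and show that this lowers small-noise exit barriers. The idea that soft-min interaction reduces barriers is theirs. We prove a global, non-asymptotic guarantee for a non-smooth objective, without knowledge of its optimal value.

## 2 Assortment Optimization

There are $n\ge4$ products. Offering $S\subseteq[n]$ earns
$$r(S)=\sum_{j\in S}r_j\,\mathbb P(j\mid S),\qquad r_j\in[0,\bar r].$$
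We measure revenue in units of $\bar r$, so that $r(S)\in[0,1]$ and $r(\varnothing)=0$. Nothing else is assumed. Every set function with these two properties is a revenue function: take $r_j=1$ and $\mathbb P(j\mid S)=r(S)/|S|$. Let $S^\star$ be an optimal assortment, $r^\star=r(S^\star)$, and $f=-r$.

Constraints can be included by assigning zero revenue to infeasible sets. We do not treat the rolling-window extension of [22], which can be discontinuous where coordinates tie.

## 3 The NAO Method

This section recalls the method of [22].

### 3.1 Continuous Extension and Rounding

Let $\mathcal X=[0,1]^n$. For $x\in\mathcal X$, let $\pi$ sort the coordinates in non-increasing order, with a fixed rule for ties. Put $S_i(x)=\{\pi(1),\dots,\pi(i)\}$ and $x_{\pi(n+1)}=0$. The Lovász extension [15] and its subgradient are
$$\phi(x)=\sum_{i=1}^n\big(x_{\pi(i)}-x_{\pi(i+1)}\big)f(S_i(x)),\qquad g_{\pi(i)}(x)=f(S_i(x))-f(S_{i-1}(x)).$$
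The function $\phi$ is continuous and piecewise linear. Away from ties its gradient is $g$, and $\|g\|_\infty\le1$.

Let $\mathrm{Round}(x)$ be the best set among $S_0(x)=\varnothing,\dots,S_n(x)$. Since $\phi(x)$ is a convex combination of the losses of these sets, $f(\mathrm{Round}(x))\le\phi(x)\le0$. Since also $\phi(\mathbf 1_S)=f(S)$, the minimum of $\phi$ is $\phi^\star=-r^\star$.

### 3.2 Particle Search

For a population $\mathbf x=(x^1,\dots,x^M)\in\mathcal X^M$ and $\beta>0$, the particle loss and weights are
$$L(\mathbf x)=-\frac1\beta\log\Big(\frac1M\sum_{m=1}^Me^{-\beta\phi(x^m)}\Big),\qquad w^m(\mathbf x)=\frac{e^{-\beta\phi(x^m)}}{\sum_je^{-\beta\phi(x^j)}}.$$
This is the general loss of [22, Appendix A.2], for which their results are proved. With step size $\eta$, noise level $\tau>0$ and weight decay $\lambda\ge0$, the update is
$$x^m\leftarrow\Pi_{\mathcal X}\big(x^m+\eta\,b^m(\mathbf x)+\sqrt{2\eta\tau}\,\xi^m\big),\qquad b^m(\mathbf x)=-Mw^m(\mathbf x)g(x^m)-\lambda x^m,\tag{1}$$
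where the $\xi^m$ are independent standard Gaussian vectors. Its continuous-time counterpart is
$$dX^m_t=b^m(\mathbf X_t)\,dt+\sqrt{2\tau}\,dB^m_t+dR^m_t,\qquad m=1,\dots,M,\tag{2}$$
where $R^m$ is the normal reflection term. The default initialization is uniform on $\mathcal X^M$.

The method returns the best rounded assortment $\widehat S_T$ seen up to time $T$. Because $L(\mathbf x)\ge\min_m\phi(x^m)$,
$$r^\star-\mathbb E[r(\widehat S_T)]\le\mathrm{Gap}_T:=\mathbb E[L(\mathbf X_T)]-\phi^\star.$$

## 4 Performance Guarantees

For $\lambda>0$ and sufficiently large $M$, Theorems 1 and 3 of [22] state that
$$\mathrm{Gap}_T\le e^{-\tilde\kappa T}\Delta_0+O\Big(\frac1{\tilde\kappa M}\Big)+O\Big(n\tau\log\frac1\tau+\lambda\Big).\tag{3}$$
Their estimate of $\tilde\kappa$ contains the factor $\exp(-2e^\beta/(\beta\tau))$ [22, Lemma 6], which is at most $e^{-2e/\tau}$ for every $\beta$. We now strengthen (3). All proofs are in Appendices A and B.

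### 4.1 Global Convergence

Put $\ell=n\lambda/2$ and define the *pooled barrier*
$$h=\frac M\beta\log\frac{M}{M-1+e^{-\beta}}.$$
This is the increase in $ML$ when one particle moves from loss $-1$ to loss $0$ while the others stay at $-1$. It equals $1$ when $M=1$. The inequality $-\log(1-z)\ge z$, the AM–GM inequality, and the monotonicity of $M\log\frac M{M-1}$ give
$$\frac{1-e^{-\beta}}\beta\le h\le1,\qquad\text{and}\qquad h\le\frac{2\log2}\beta\quad\text{if }M\ge2.\tag{4}$$

**Theorem 1.** *Let $M\ge1$, $\beta>0$, $\tau\in(0,1]$ and $\lambda\in[0,1]$. For every initial state, every $\delta\in[\tau,1]$ and every $T\ge0$,*
$$\mathrm{Gap}_T\le\underbrace{2e^{-\kappa T}}_{\text{optimization convergence}}+\underbrace{3\delta}_{\text{resolution}}+\underbrace{3n\tau\log\frac5\tau+n\lambda}_{\text{regularization bias}},\qquad\kappa=\frac{\tau^3\delta^{n-3}}{13(\tau+h)}\,e^{-(h+\ell)/\tau}.\tag{5}$$

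We compare (5) with (3) term by term.

- The convergence term has barrier $h+\ell$ in place of $2e^\beta/\beta$. Its prefactor does not depend on the initialization, and its rate stays positive without weight decay.
- The resolution $\delta$ belongs to the analysis and is not an input of the algorithm. Taking $\delta=\tau$ absorbs it into the bias, which has the same order as in (3), where the constant in $O(\lambda)$ is proportional to $n$.
- There is no particle approximation term and no lower bound on $M$.

### 4.2 Complexity Analysis

By (4), the exponential factor in $\kappa$ is bounded below by an absolute constant once $M\ge2$, $\beta\tau\ge1$ and $n\lambda\le\tau$.

**Corollary 1.** *Let $\epsilon\in(0,1/2]$ and $M\ge2$. Choose*
$$\tau=\frac{\epsilon}{60\,n\log(n/\epsilon)},\qquad\beta\ge\frac1\tau,\qquad0\le\lambda\le\frac\tau n.$$
*Then, from every initial state, $\mathrm{Gap}_T\le\epsilon$ for all*
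$$T\ge T_\epsilon:=C\,n^2\log^3(n/\epsilon)\,(12/\epsilon)^{n-1},$$
*where $C$ is an absolute constant.*

In comparison, [22, Appendix B.6] obtains time of order $\exp(n/\epsilon)\log(1/\epsilon)$, with a population that is also exponential in $n/\epsilon$.

### 4.3 Lower Bounds

For $\zeta\in(0,1/4]$, define the instance $r_\zeta$ by
$$r_\zeta(\{2,\dots,n\})=1,\qquad r_\zeta(\{1\})=1-\zeta,\qquad r_\zeta(S)=0\ \text{ otherwise}.$$

**Theorem 2.** *Fix $n\ge4$ and $M\ge1$.*

*(a) For every $\beta>0$ and $\theta\in(0,h)$ there are $\zeta,c,\tau_0>0$ with the following property. On $r_\zeta$ with uniform initialization, $\mathrm{Gap}_T\ge c$ whenever $\lambda\le\tau\le\tau_0$ and $T\le e^{(h-\theta)/\tau}$.*

*(b) There are $c,\epsilon_0>0$ with the following property for all $\epsilon\le\epsilon_0$. If $\beta,\tau>0$, $\lambda\ge0$ and $T$ give $\mathrm{Gap}_T\le\epsilon$ on $r_{4\epsilon}$ from every initial state, then*
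$$T\ge c\,\epsilon^{-(n-1)}\big(\log(1/\epsilon)\big)^{-(2n-4)}.$$

Part (a) shows that $h$ cannot be lowered for any $M$ and $\beta$. Part (b) matches Corollary 1: for fixed $n$ and $M\ge2$, the best achievable time over worst-case instances and initial states is $\epsilon^{-(n-1)}$, up to logarithmic factors.

Accuracy $\epsilon$ forces $\tau=O(\epsilon)$ on these instances (Lemma 4). Hence part (a) also shows that, for $\lambda\le\tau$, time $e^{\Omega(1/\epsilon)}$ is necessary if $\beta$ is held fixed. The same holds for $M=1$, where $\beta$ plays no role. The polynomial rate requires both a second particle and sharp pooling.

### 4.4 Exact Recovery

The bias in (5) concerns the terminal population. The returned assortment has none. Let $p$ be the fraction of the $n!$ product orderings that have an optimal assortment as a prefix, so that $p\ge\binom n{|S^\star|}^{-1}$.

**Theorem 3.** *Let $M\ge1$, $\beta,\tau>0$ and $\lambda\ge0$, and use uniform initialization. Then*
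$$r^\star-\mathbb E[r(\widehat S_T)]\le\mathbb P\big(r(\widehat S_T)<r^\star\big)\le\exp\Big(-M\Big[\kappa'T-\frac{1+\ell}{2\tau}\Big]\Big),\qquad\kappa'=\frac{p\,\tau^2}{2(\tau+h)}\,e^{-(h+\ell)/\tau}.$$

After a burn-in bounded uniformly in $M$, the error decays exponentially in both $T$ and $M$. Under the tuning of Corollary 1 we have $\kappa'\ge p\tau/32$. An exact optimum is then found with high probability in time $\binom n{|S^\star|}\,\mathrm{poly}(n,1/\epsilon)$.

### 4.5 The Discrete-time Iteration

The bound (3) concerns only the diffusion. The next result covers the iterates $\mathbf x_{(k)}$ of (1).

**Theorem 4.** *In the setting of Theorem 1, let $T\ge1$, $\epsilon\in(0,1)$ and $\Theta=\max\{n,M,\beta,1/\tau,1/\epsilon\}$. There is an absolute constant $c>0$ such that, if $\eta\le c/(\Theta^{24}T^2\log(\Theta T))$, then for every initial state and every $k\ge T/\eta$,*
$$\mathbb E[L(\mathbf x_{(k)})]-\phi^\star\le2e^{-\kappa T}+3\delta+3n\tau\log\frac5\tau+n\lambda+\epsilon.$$

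Take $M=2$, $\beta=1/\tau$ and $T=T_\epsilon$ in Corollary 1. Then $(12/\epsilon)^{3n}\,\mathrm{poly}(n,1/\epsilon)$ iterations give a gap of at most $2\epsilon$.

## 5 Conclusion

Entropic pooling caps the barrier that the `NAO` population must cross. This gives a guarantee for every population size and reduces the worst-case time from exponential to polynomial in $1/\epsilon$, with a sharp exponent. Three questions remain. We have not proved the polynomial lower bound for uniform initialization. We do not claim that the discrete-time exponent $3n$ is sharp. Finally, explaining the fast convergence reported in [22] on logit benchmarks will require using the structure of those models.

## A Reflected Dynamics and Particle Loss

This appendix records the standard facts that we use and proves the inequality behind Theorems 1 and 3.

**Notation.** Write $N=nM$, $\psi=\phi-\phi^\star$ and $D=L-\phi^\star$. Both $\psi$ and $D$ take values in $[0,1]$, and
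$$e^{-\beta D(\mathbf x)}=\frac1M\sum_me^{-\beta\psi(x^m)},\qquad\mathrm{Gap}_T=\mathbb E[D(\mathbf X_T)].$$
Set $V(\mathbf x)=MD(\mathbf x)+\frac\lambda2\sum_m|x^m|^2$ and $W=e^{-V/\tau}$. Let $\mu$ be the probability measure with density proportional to $W$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. The volume of a set $G$ is $|G|$.

### A.1 The Reflected Particle System

The potential $V$ is Lipschitz, and $b=-\nabla V$ almost everywhere. By Girsanov's theorem, (2) has a weak solution from every state, unique in law [22, Lemma 3], and $\mathbf X_t$ has a density for every $t>0$. Consider the Dirichlet form
$$\mathcal E(v)=\tau\int|\nabla v|^2\,d\mu,\qquad v\in H^1(\mathcal X^M).$$
On a bounded Lipschitz domain, with an $H^1$ density bounded above and away from zero, the diffusion associated with such a form solves the corresponding reflected equation [6]. By uniqueness in law, (2) is this $\mu$-symmetric diffusion. We use three standard consequences [2, 12].

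- **(F1)** If the initial density $u_0$ relative to $\mu$ is bounded above and away from zero, so is the density $u_t$ at time $t$. For $t>0$, $u_t\in H^1$ and $\frac d{dt}\int u_t\log u_t\,d\mu=-4\mathcal E(\sqrt{u_t})$.
- **(F2)** Let $K$ be closed, and suppose $\mathcal E(v)\ge\gamma\|v\|_\mu^2$ for all $v\in H^1$ vanishing almost everywhere on $K$. Then $\mathbb P(\mathbf X_t\notin K\text{ for all }t\le T)\le\|u_0\|_\mu e^{-\gamma T}$.
- **(F3)** If $\mathbf X_0\sim\mu$ and $v$ is Lipschitz, then $\mathbb E[(v(\mathbf X_T)-v(\mathbf X_0))^2]\le2T\mathcal E(v)$.

### A.2 Replacing One Particle

Let $\mathbf x^{m\leftarrow y}$ denote $\mathbf x$ with its $m$th particle replaced by $y$. For $M\ge2$, call particle $m$ *light* in $\mathbf x$ if
$$e^{-\beta\psi(x^m)}\le\frac{1+\beta\tau}{M-1}\sum_{j\ne m}e^{-\beta\psi(x^j)}.$$
For $M=1$, call the only particle light. Define
$$q=\frac\tau{2(\tau+h)},\qquad A=\frac1q\,e^{1+(h+\ell)/\tau}.$$

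**Lemma 1** (Light particles)**.** *Every $\mathbf x\in\mathcal X^M$ has at least $qM$ light particles. If $m$ is light, then for every $y\in\mathcal X$,*
$$V(\mathbf x^{m\leftarrow y})-V(\mathbf x)\le\tau+\ell+\min\{h,\ \psi(y)-D(\mathbf x)\}.$$

*Proof.* The quadratic part of $V$ increases by at most $\ell$. It therefore suffices to bound $M(D'-D)$, where $D=D(\mathbf x)$ and $D'=D(\mathbf x^{m\leftarrow y})$. For $M=1$ this equals $\psi(y)-D\le1=h$, and both claims follow.

Let $M\ge2$. Put $a=\beta\tau$ and $z_j=e^{-\beta\psi(x^j)}\in[e^{-\beta},1]$. Let $Z$ be the mean of all the $z_j$, let $Z_m$ be their mean over $j\ne m$, and put $D_m=-\beta^{-1}\log Z_m$. If $m$ is light, then $Z\le(1+a/M)Z_m$, so
$$M(D_m-D)\le\tau.\tag{6}$$
Moreover, $e^{-\beta D'}=\big((M-1)Z_m+e^{-\beta\psi(y)}\big)/M$. Since $e^{-\beta\psi(y)}\ge e^{-\beta}Z_m$, we have $M(D'-D_m)\le h$. With (6), this gives $M(D'-D)\le\tau+h$. The AM–GM inequality gives $MD'\le(M-1)D_m+\psi(y)$. With (6), this gives
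$$M(D'-D)\le(M-1)(D_m-D)+\psi(y)-D\le\tau+\psi(y)-D.$$

It remains to count. If $m$ is not light, then $(M-1)z_m>(1+a)(MZ-z_m)$, so
$$z_m>\Big(1+\frac{a(M-1)}{M+a}\Big)Z\ge\Big(1+\frac a{2+a}\Big)Z.$$
Every particle satisfies $z_j\ge(1-\nu)Z$, where $\nu=1-e^{-\beta}\le\min\{1,\beta h\}$ by (4). Let $\alpha$ be the fraction of light particles. Averaging these bounds gives $\alpha\nu\ge(1-\alpha)a/(2+a)$. Hence
$$\alpha\ge\frac a{a+(2+a)\nu}\ge\frac a{2a+2\beta h}=q.\qquad\square$$

### A.3 A Population Inequality

The next lemma is a classical type of Poincaré inequality (see [16]). We include a proof to fix the constants. Let $x^\star=\mathbf 1_{S^\star}$ and $Q_s=\{x\in\mathcal X:\|x-x^\star\|_\infty\le s\}$.

**Lemma 2.** *Let $G\subseteq\mathcal X$ have positive volume. For all $v\in H^1(\mathcal X)$,*
$$\int_{\mathcal X}v^2\,dx\le c_G\int_{\mathcal X}|\nabla v|^2\,dx+\frac2{|G|}\int_Gv^2\,dx\tag{7}$$
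*with $c_G=1/(4|G|)$. If $G=Q_s$ with $s\in(0,1]$, then (7) also holds with $c_G=3s^{2-n}$, and $\psi\le2s$ on $G$.*

*Proof.* By density we may take $v$ smooth. Let $\bar v$ and $\bar v_G$ be its averages over $\mathcal X$ and $G$, and let $J=\int|\nabla v|^2dx$. Then
$$\int v^2\,dx\le\mathrm{Var}(v)+2(\bar v-\bar v_G)^2+\frac2{|G|}\int_Gv^2\,dx.$$
The Poincaré inequality on the cube gives $\mathrm{Var}(v)\le J/\pi^2$. Cauchy–Schwarz, applied to the covariance of $v$ and $\mathbf 1_G$, gives $(\bar v-\bar v_G)^2\le\mathrm{Var}(v)(1-|G|)/|G|$. The first claim follows because $2/\pi^2<1/4$.

The average of $v$ over $Q_t$ is $k(t)=\int_{\mathcal X}v(x^\star+t(x-x^\star))\,dx$. Since $\int|x-x^\star|^2dx=n/3$, Cauchy–Schwarz gives $|k'(t)|\le(nJ/3)^{1/2}t^{-n/2}$. Integrating over $[s,1]$ and using $n\ge4$,
$$(\bar v-\bar v_{Q_s})^2\le\frac{4n}{3(n-2)^2}s^{2-n}J\le\frac43s^{2-n}J.$$
The second claim follows because $\pi^{-2}+8/3<3$.

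Finally, let $x\in Q_s$ with $s<1/2$. In the convex combination that defines $\phi(x)$, the set $S^\star$ has weight at least $1-2s$. Hence $\psi(x)\le2sr^\star\le2s$. For $s\ge1/2$ this bound is trivial. $\square$

**Proposition 1** (Population inequality)**.** *Suppose $G$ and $c_G$ satisfy (7), and let $\psi_G=\sup_G\psi$. For all $v\in H^1(\mathcal X^M)$ and $d\ge0$,*
$$\int_{\{D\ge d\}}v^2\,d\mu\le\frac{c_GA}M\int|\nabla v|^2\,d\mu+\frac{2e}{q|G|}\,e^{(\psi_G+\ell-d)/\tau}\,\frac1M\sum_{m=1}^M\int_{\{x^m\in G\}}v^2\,d\mu.$$

*Proof.* Fix $m$ and the positions of the other particles, and regard $v$ and $W$ as functions of $x^m$. For almost every such choice, $v\in H^1(\mathcal X)$. Let $U$ be the set of positions $x^m$ at which $m$ is light and $D\ge d$. Put $\omega=\sup_UW$, with $\omega=0$ if $U$ is empty. Lemma 1 gives
$$\omega\le e^{1+(h+\ell)/\tau}\,W(y)\quad(y\in\mathcal X),\qquad\omega\le e^{1+(\psi_G+\ell-d)/\tau}\,W(y)\quad(y\in G).$$
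Multiplying (7) by $\omega$ therefore yields
$$\int_Uv^2W\le c_G\,e^{1+(h+\ell)/\tau}\int_{\mathcal X}|\nabla_{x^m}v|^2W+\frac2{|G|}\,e^{1+(\psi_G+\ell-d)/\tau}\int_Gv^2W.$$
Integrate over the other particles and sum over $m$. By Lemma 1, the left side counts every configuration with $D\ge d$ at least $qM$ times. Dividing by $qM\int W$ completes the proof. $\square$

## B Detailed Proofs

### B.1 Proof of Global Convergence (Theorem 1)

Consider a probability law $\rho=v^2\mu$, where $v\in H^1$ is bounded above and away from zero. We also write $\rho$ for its Lebesgue density. Define the free energy and the dissipation by
$$\mathcal F=\frac1M\int V\rho+\frac\tau M\int\rho\log\rho,\qquad\mathcal I=\frac{4\tau^2}M\int|\nabla v|^2\,d\mu.$$
The cube has volume one, so $\int\rho\log\rho\ge0$. Hence
$$\mathbb E_\rho[D]\le\mathcal F\le\mathbb E_\rho[D]+\ell+\frac\tau M\int\rho\log\rho.\tag{8}$$
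Up to an additive constant, $\mathcal F$ equals $(\tau/M)D_{\mathrm{KL}}(\rho\|\mu)$. Thus (F1) gives $d\mathcal F/dt=-\mathcal I$ along the dynamics. We bound the loss and the entropy in (8) separately in terms of $\mathcal I$.

#### B.1.1 The Loss

Let $d_0=\ell+\tau\log(2e/(q\delta^n))$. For $s\in[\delta,1]$, apply Proposition 1 with $G=Q_s$, $c_G=3s^{2-n}$ and $d=d_0+3s$. Since $|G|\ge\delta^n$ and $\psi_G\le2s$,
$$\rho(D\ge d_0+3s)\le\frac{3A\,\mathcal I}{4\tau^2}\,s^{2-n}+e^{-s/\tau}.$$
Integrating this tail bound, and using $D\le1$ and $n\ge4$, gives
$$\mathbb E_\rho[D]\le d_0+3\delta+3\tau+\frac{9A}{4\tau^2\delta^{n-3}}\,\mathcal I.$$
We have $\delta\ge\tau$, $1/q\le4/\tau$ and $8e^4\le5^4$. Therefore
$$d_0+3\tau\le\ell+n\tau\log\frac1\tau+\tau\log\frac{8e^4}\tau\le\ell+2n\tau\log\frac5\tau.$$
Substituting the definitions of $A$ and $\kappa$, we obtain
$$\mathbb E_\rho[D]\le3\delta+\ell+2n\tau\log\frac5\tau+\frac{9e}{26}\cdot\frac{\mathcal I}\kappa.\tag{9}$$

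#### B.1.2 The Entropy

The following is an elementary analogue of the dimensional log-Sobolev inequality [2].

**Lemma 3.** *For $\tau,\lambda\le1$,*
$$\frac\tau M\int\rho\log\rho\le n\tau\log\frac5\tau+\frac{n\tau}2\log\Big(1+\frac{\mathcal I}{16n}\Big).$$

*Proof.* Index the $N$ scalar coordinates by $i$. Tensorization of entropy gives $\int\rho\log\rho\le\sum_i\mathbb E_\rho[\log\rho(x_i\mid x_{-i})]$. An absolutely continuous probability density on $[0,1]$ is bounded by one plus its total variation. Applying this to the conditional densities and using Jensen's inequality,
$$\int\rho\log\rho\le N\log\Big(1+\frac1N\sum_i\int|\partial_i\rho|\Big).$$
By Cauchy–Schwarz, $\int|\partial_i\rho|\le2\|\partial_iv\|_\mu+\mathbb E_\rho|\partial_iV|/\tau$. The average over $i$ of the first term is at most $\sqrt{\mathcal I/n}/\tau$. For the second term, the weights sum to one, so
$$\sum_i|\partial_iV|\le n\sum_m(Mw^m+\lambda)\le2N.$$
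The argument of the logarithm is thus at most $(3+\sqrt{\mathcal I/n})/\tau$. The inequality $3+t\le5\sqrt{1+t^2/16}$ finishes the proof. $\square$

#### B.1.3 Differential Inequalities and Convergence

Let $\mathcal B=3\delta+3n\tau\log(5/\tau)+n\lambda$. Combine (8), (9) and Lemma 3, using $\log(1+t)\le t$. Since $\kappa\le1$ and $9e/26+1/32<1$,
$$\mathcal F\le\mathcal B+\mathcal I/\kappa.\tag{10}$$
Using $D\le1$ in place of (9) gives a second bound,
$$\mathcal F\le1+\mathcal B-2n\tau\log5+\frac{n\tau}2\log\Big(1+\frac{\mathcal I}{16n}\Big).\tag{11}$$

First suppose that the initial density is bounded above and away from zero. Put $y(t)=2(\mathcal F(t)-1-\mathcal B)/(n\tau)$, which is non-increasing. While $y\ge0$, (11) gives $1+\mathcal I/(16n)\ge625e^y$, and hence $\mathcal I\ge ne^y$. It follows that
$$\frac d{dt}e^{-y}=\frac{2\mathcal I}{n\tau}e^{-y}\ge2.$$
So $y$ cannot remain non-negative throughout $[0,1/2]$, and $\mathcal F(1/2)\le1+\mathcal B$. By (10) and Grönwall's lemma, for $T\ge1/2$,
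$$\mathrm{Gap}_T\le\mathcal F(T)\le\mathcal B+e^{-\kappa(T-1/2)}\le\mathcal B+2e^{-\kappa T}.$$
For $T<1/2$ the same bound on $\mathrm{Gap}_T$ holds because $D\le1$.

The bound is uniform over these initial densities, so it holds from almost every initial state. From an arbitrary state, $\mathbf X_s$ has a density for each $s>0$. The Markov property then gives $\mathrm{Gap}_{T+s}\le\mathcal B+2e^{-\kappa T}$. Letting $s\downarrow0$ and using path continuity proves (5). $\square$

### B.2 Proof of Corollary 1

Take $\delta=\epsilon/12$. Since $n/\epsilon\ge8$, we have $5/\tau\le(n/\epsilon)^5$. Each of $3\delta$, $3n\tau\log(5/\tau)$ and $n\lambda$ is therefore at most $\epsilon/4$. By (4), $h\le2\tau\log2$. Also $\ell\le\tau/2$, so $\kappa\ge\tau^2\delta^{n-3}/205$. The remaining term in (5) is at most $\epsilon/4$ once $T\ge\kappa^{-1}\log(8/\epsilon)$. Substituting $\tau=\delta/(5n\log(n/\epsilon))$ gives the claim. $\square$

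### B.3 Proof of the Lower Bounds (Theorem 2)

Put $z(x)=\min_{j\ge2}x_j-x_1$, so that $|\nabla z|^2=2$ almost everywhere. On the instance $r_\zeta$,
$$\psi(x)=1-z(x)_+-(1-\zeta)\Big(x_1-\max_{j\ge2}x_j\Big)_+.$$
Let $e_1=\mathbf 1_{\{1\}}$. The formula shows that
$$\psi(x)\ge\min\{\zeta,1-z(x)\},\qquad\psi(x)=1-z(x)\ \text{ if }z(x)\ge0,\qquad\psi(x)\le\zeta+2\|x-e_1\|_\infty.\tag{12}$$

#### B.3.1 The Noise Must Be Small

**Lemma 4.** *Suppose $\mathrm{Gap}_T\le\epsilon$ on $r_\zeta$ with uniform initialization, where $2\epsilon<\zeta$ and $\epsilon\le1/(8M)$. Then $\tau\le8M^2\epsilon$.*

*Proof.* Let $U$ be the second coordinate of one particle. Its drift is at most $M$. Let $Y$ be the reflected diffusion on $[0,1]$ with the same noise and constant drift $M$, started in its stationary law. This law has density proportional to $e^{My/\tau}$, which is increasing and bounded by $1+M/\tau$. We can therefore couple the initial values so that $U_0\le Y_0$.

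On any time interval where $U>Y$, the process $U$ is not reflected upward and $Y$ is not reflected downward, so $U-Y$ is non-increasing. Hence $U\le Y$ at all times.

By (12), $D\le2\epsilon$ requires some particle to have second coordinate at least $1-2\epsilon$. Markov's inequality and a union bound give
$$\tfrac12\le\mathbb P\big(D(\mathbf X_T)\le2\epsilon\big)\le2\epsilon M(1+M/\tau)\le\tfrac14+2\epsilon M^2/\tau,$$
which is the claim. $\square$

#### B.3.2 Proof of Part (a)

Take $\zeta=\theta/(3M+2)$ and define
$$v(\mathbf x)=\prod_m\big(1-z(x^m)_+/\zeta\big)_+.$$
Then $|\nabla v|^2\le2M/\zeta^2$. Wherever $\nabla v\ne0$, some particle has $0\le z\le\zeta$ and hence $\psi\ge1-\zeta$. At such points
$$V\ge\frac M\beta\log\frac M{M-1+e^{-\beta(1-\zeta)}}\ge h-\zeta,$$
because $t\mapsto-\frac M\beta\log(M-1+e^{-\beta t})$ has derivative at most one for $t\ge0$.

Let $K$ be the set of configurations with $\|x^m-e_1\|_\infty\le\zeta$ for all $m$. Its volume is $\zeta^N$. On $K$ we have $v=1$, and $V\le3M\zeta+N\tau/2$ by (12) and $\lambda\le\tau$. From (F3),
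$$\int_K\mathbb P_{\mathbf x}\big(v(\mathbf X_T)=0\big)\,W(\mathbf x)\,d\mathbf x\le2T\tau\int|\nabla v|^2W\,d\mathbf x.$$
For $T\le e^{(h-\theta)/\tau}$, these estimates give
$$\int_K\mathbb P_{\mathbf x}\big(v(\mathbf X_T)=0\big)\,d\mathbf x\le4M\tau\zeta^{-2}e^{N/2}e^{-\zeta/\tau}.$$
The right side is at most $\zeta^N/2$ for small $\tau$. Under uniform initialization, $v(\mathbf X_T)>0$ then has probability at least $\zeta^N/2$. On this event $D\ge\zeta$ by (12). Hence $\mathrm{Gap}_T\ge\zeta^{N+1}/2$. $\square$

#### B.3.3 Proof of Part (b)

Throughout this proof, $\epsilon$ is small in terms of $n$ and $M$ only. The hypothesis covers every initial law, so Lemma 4 gives $\tau\le8M^2\epsilon$.

Put $\Lambda=\log(1/\epsilon)$ and $s=\epsilon\Lambda^2$. Let $\chi(x)$ equal $1$ for $z(x)\le1-2s$, equal $0$ for $z(x)\ge1-s$, and be linear in $z$ in between. The transition region $\Sigma=\{1-2s\le z\le1-s\}$ has volume at most $(2s)^n$. On $\Sigma$ we have $\psi\ge s$ and $|x|^2\ge(n-1)(1-2s)^2\ge2$.

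Fix all particles but the $m$th. We claim that, as a function of its position,
$$\sup_\Sigma W\le e\,n^n\int_{\mathcal X}\chi^2W.\tag{13}$$
Up to a constant factor, $W(y)=H(\psi(y))e^{-\lambda|y|^2/(2\tau)}$, where
$$H(t)=(a+e^{-\beta t})^{M/(\beta\tau)},\qquad a=\sum_{j\ne m}e^{-\beta\psi(x^j)}\le M-1.$$
Thus $W\le H(s)e^{-\lambda/\tau}$ on $\Sigma$. We have $\chi=1$ and $|y|^2\le2$ on each of the following two cubes:

- $\{y\in\mathcal X:\|y-e_1\|_\infty\le\epsilon\}$, which has volume $\epsilon^n$ and on which $\psi\le6\epsilon$;
- $[0,1/n]^n$, which has volume $n^{-n}$ and on which $\psi\le1$.

To prove (13), it is therefore enough to show that $H(s)\le\epsilon^nH(6\epsilon)$ or $H(s)\le eH(1)$.

Write $-(\log H)'(t)=(M/\tau)w(t)$, where $w(t)=1/(1+ae^{\beta t})$ is non-increasing. If the first alternative fails, then
$$\frac M\tau\int_{6\epsilon}^sw(t)\,dt<n\Lambda.\tag{14}$$
Let $t_1=6\epsilon+16nM^2\epsilon\Lambda$, which is less than $s$. From (14) and $\tau\le8M^2\epsilon$ we get $w(t_1)<1/(2M)$, that is, $ae^{\beta t_1}>2M-1$. Since $a\le M-1$, this forces $e^{\beta t_1}>2$. It also gives
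$$\frac{e^{-\beta t}}{2a}\le w(t)\le\frac{e^{-\beta t}}a\qquad(t\ge t_1).$$
Integrating these bounds and using (14) again,
$$\log\frac{H(s)}{H(1)}\le\frac M\tau\int_s^\infty w\le\frac2{e^{\beta(s-t_1)}-1}\cdot\frac M\tau\int_{t_1}^sw\le\frac{2n\Lambda}{2^{s/t_1-1}-1}.$$
The ratio $s/t_1$ grows linearly in $\Lambda$, so the last expression is at most one for small $\epsilon$. This proves (13).

Now let $v(\mathbf x)=\prod_m\chi(x^m)$. Applying (13) to each particle in turn gives
$$\mathcal E(v)\le\tau M\cdot\frac2{s^2}(2s)^n\,e\,n^n\,\|v\|_\mu^2\le C_{n,M}\,\epsilon s^{n-2}\,\|v\|_\mu^2.$$
Start the dynamics from the law $v^2\mu/\|v\|_\mu^2$. Since $v(\mathbf X_0)^2\,\mathbf 1\{v(\mathbf X_T)=0\}\le(v(\mathbf X_T)-v(\mathbf X_0))^2$, (F3) gives
$$\mathbb P\big(v(\mathbf X_T)=0\big)\le2C_{n,M}\,T\epsilon s^{n-2}.$$
Where $v>0$, (12) gives $D\ge\min\{4\epsilon,s\}=4\epsilon$. So $\mathrm{Gap}_T\le\epsilon$ forces this probability to be at least $3/4$. Hence $T\ge c\,\epsilon^{-1}s^{2-n}=c\,\epsilon^{1-n}\Lambda^{4-2n}$. $\square$

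### B.4 Proof of Exact Recovery (Theorem 3)

The points of $\mathcal X$ with distinct coordinates whose ordering has an optimal prefix form a set of volume $p$. Choose a compact subset $G$ with $|G|\ge3p/4$. Let $K$ be the closed set of configurations with a particle in $G$. Once the process visits $K$, the returned assortment is optimal.

Suppose $v\in H^1$ vanishes almost everywhere on $K$. Apply Proposition 1 with $d=0$ and $c_G=1/(4|G|)\le1/(3p)$. Its last term vanishes, so
$$\mathcal E(v)\ge\frac{3p\tau M}A\|v\|_\mu^2\ge M\kappa'\|v\|_\mu^2.$$
Since $0\le V\le M(1+\ell)$, the uniform law has density $u_0\le e^{M(1+\ell)/\tau}$ relative to $\mu$. Hence $\|u_0\|_\mu\le e^{M(1+\ell)/(2\tau)}$, and (F2) gives the probability bound. The bound on the expected revenue follows from $r^\star\le1$. $\square$

### B.5 Proof of the Discrete-time Guarantee (Theorem 4)

We combine a Girsanov comparison, as in [10], with the Skorokhod representation of projected steps, as in [4]. Below, $C$ denotes absolute constants. The claim is uniform in the initial state, so by the Markov property it suffices to treat $k=\lceil T/\eta\rceil$. Put $T'=k\eta\in[T,2T]$. Every coordinate of $b$ is bounded by $2M$ in absolute value.

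**A common path space.** Let $\Gamma$ be the coordinatewise Skorokhod map for $[0,1]^N$. It is non-anticipating and $4$-Lipschitz in the uniform norm on càdlàg paths [14, Theorem 1.4 and Corollary 1.6]. For a continuous path $\mathbf Y$ starting at the initial state, define
$$\mathbf X=\Gamma(\mathbf Y),\qquad\widehat{\mathbf X}=\Gamma\big(\mathbf Y_{\eta\lfloor\cdot/\eta\rfloor}\big).$$
By Girsanov's theorem there are laws $\mathbb P$ and $\widehat{\mathbb P}$ for $\mathbf Y$ on $[0,T']$, both with diffusion coefficient $\sqrt{2\tau}$, and with drifts $b(\mathbf X_t)$ and $b(\widehat{\mathbf X}_t)$ respectively. Under $\mathbb P$, the process $\mathbf X$ solves (2). On a step path, $\Gamma$ adds each jump and then projects. So under $\widehat{\mathbb P}$, the sequence $\widehat{\mathbf X}_{j\eta}$ follows (1). Moreover,
$$D_{\mathrm{KL}}(\mathbb P\|\widehat{\mathbb P})=\frac1{4\tau}\,\mathbb E\int_0^{T'}|b(\mathbf X_t)-b(\widehat{\mathbf X}_t)|^2\,dt.\tag{15}$$
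Unless marked otherwise, expectations are under $\mathbb P$.

**Distance between the paths.** Let $s=c_0\Theta^{-12}/T$ for a small absolute constant $c_0$. Let $E$ be the event that $\sup_{t\le T'}\|\mathbf X_t-\widehat{\mathbf X}_t\|_\infty>s$. The step size condition ensures $2M\eta\le s/8$. On $E$, some coordinate of $\sqrt{2\tau}B$ must then move by more than $s/8$ within one step. Thus
$$\mathbb P(E)\le2Nk\,e^{-u}\le1024\,s^{-3}ue^{-u},\qquad u:=\frac{s^2}{256\eta}.$$
If the constant $c$ in the theorem is small enough, $u$ exceeds a large multiple of $\log(1/s)$, and $\mathbb P(E)\le s$.

**Time spent near ties.** For a scalar coordinate $X_i$, Itô's formula for $(X_i-1/2)^2$ bounds the total variation of its reflection term:
$$\mathbb E|R_i|_{T'}\le\tfrac14+(2M+2)T'.$$
For $i\ne j$, let $U=X_i-X_j$, whose quadratic variation is $4\tau t$. Let $\Psi$ be the even $C^1$ function with $\Psi(0)=0$ and $\Psi''=\mathbf 1_{[-2s,2s]}$. On $[-1,1]$ we have $0\le\Psi\le2s$ and $|\Psi'|\le2s$. The Itô–Tanaka formula for $\Psi(U)$ gives
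$$2\tau\,\mathbb E\int_0^{T'}\mathbf 1\{|U_t|\le2s\}\,dt\le2s\big(1+4MT'+\mathbb E|R_i|_{T'}+\mathbb E|R_j|_{T'}\big)\le CMTs.$$
Call a time *exceptional* if two coordinates of some particle of $\mathbf X$ are within $2s$ of each other. Summing over pairs, the expected exceptional time is at most $Cn^2M^2Ts/\tau$.

**Comparison of the laws.** Outside $E$ and at non-exceptional times, each particle has the same ordering in $\mathbf X_t$ and $\widehat{\mathbf X}_t$, and so the same subgradient. Its Lovász values differ by at most $ns$, so its weights differ by at most $2\beta ns$. Each coordinate of $b(\mathbf X_t)-b(\widehat{\mathbf X}_t)$ is then at most $3\Theta^3s$ in absolute value. In all other cases it is at most $4M$. Substituting into (15),
$$D_{\mathrm{KL}}(\mathbb P\|\widehat{\mathbb P})\le\frac{CN}\tau\Big(\Theta^6Ts^2+M^2Ts+\frac{n^2M^4Ts}\tau\Big)\le C\Theta^{10}Ts.$$
The function $D$ takes values in $[0,1]$ and is $n$-Lipschitz for $\|\cdot\|_\infty$. Pinsker's inequality now gives
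$$\widehat{\mathbb E}\big[D(\widehat{\mathbf X}_{T'})\big]\le\mathrm{Gap}_{T'}+ns+s+C\Theta^5\sqrt{Ts}.$$
For small $c_0$, the last three terms sum to at most $1/\Theta\le\epsilon$. Applying Theorem 1 at time $T'\ge T$ completes the proof. $\square$
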